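\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,enumitem}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\Pol}{\mathcal P}

\title{The Cost of a Greedy Step: Tight Query and Memory Bounds for Nonlinear Updates of Amplitude-Encoded Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amplitude encoding stores a value function on $S$ states in $O(\log S)$ qubits and supports the linear updates of policy evaluation. Control also needs a maximum over actions. We determine the cost of applying this map, or any other fixed continuous map, to the rows of a bounded amplitude-encoded table. If $k\ge2$ is the least degree of a polynomial that approximates the map to better than the required accuracy, the optimal number of calls to the encoding circuit is
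\[
\Theta\bigl(S^{(2^{k-1}-1)/(2^k-1)}\bigr),
\]
except possibly at the accuracies where $k$ jumps. The exponents $1/3,3/7,7/15,\dots$ all improve on the $\sqrt S$ cost of existing methods. We also determine the tradeoff with memory. For circuits on $M$ qubits, the cost is the larger of this bound and $\sqrt S/M^{1/(2^k-2)}$, up to a factor $\log S$ in $M$. Estimating only the average of the updated values obeys the same law with $\lceil k/2\rceil$ in place of $k$. In particular, greedy improvement with polylogarithmically many qubits costs $\widetilde\Theta(\sqrt S)$ calls at any sufficiently small constant error.
\end{abstract}

\section{Introduction}

A recurring proposal in quantum reinforcement learning (RL) is to hold the action-value table in the amplitudes of a small register and update all entries at once. The Q-Policy framework of Cherukuri, Lala and Yardi \cite{qpolicy} is a recent example. It projects that a million states could be handled with 30--40 qubits, at a cost polynomial in $\log S$. Its quantum step, however, is the backup for a fixed policy, which is linear. To improve the policy, it reads out the whole table and maximizes classically. Whether the compression can survive a full round of policy iteration therefore depends on the following question.

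\begin{quote}
Given a circuit that encodes $Q(s,a)$ in amplitudes, how many calls to it, and how many qubits, are needed to encode $V(s)=\max_aQ(s,a)$?
\end{quote}

The same question arises for activation functions in amplitude-encoded neural networks and for the pointwise products in nonlinear differential equations. Entries of a bounded table have amplitudes of order $S^{-1/2}$, and known methods spend order $\sqrt S$ calls to resolve this scale. It is not evident that any growth with $S$ is necessary. The maximum is Lipschitz in Euclidean norm, so the usual argument, that a nonlinear map separates nearby states too quickly, gives only a constant lower bound.

We answer the question for every continuous map. The $\sqrt S$ cost can always be beaten by a polynomial factor. The exact saving is determined by polynomial approximation, and obtaining it requires polynomially many qubits.

\section*{Contributions and Scope}

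\begin{itemize}
\item \textbf{An algorithm below $\sqrt S$.} Multicollision search, run on a table that is never read, multiplies amplitudes. It squares the entries of a bounded encoded vector with $O(S^{1/3})$ calls and cubes them with $O(S^{3/7})$.
\item \textbf{Matching lower bounds.} The algorithm is optimal up to a constant factor for every continuous map. This holds both for producing the updated encoding (Theorem~\ref{thm:update}) and for estimating its average (Theorem~\ref{thm:readout}).
\item \textbf{A tight query--memory tradeoff.} Both theorems cover every memory size. For quadratic updates the tradeoff is $T^2M=\widetilde\Theta(S)$ for $M\le S^{1/3}$, where $T$ is the number of calls.
\item \textbf{Consequences for control.} For sparse, spectrally bounded dynamics with encoded rewards, evaluation takes $O(1)$ calls. Optimization has an exponent below $1/2$ that tends to $1/2$ with the accuracy (Theorems~\ref{thm:precision} and~\ref{thm:control}).
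\end{itemize}

\noindent\textbf{Scope and Positioning.} The results concern black-box access to an amplitude encoding. They do not constrain algorithms that can also look up individual entries. We count calls and qubits, but not other gates. No theorem of \cite{qpolicy} is used.

\section{Related Work}

\subsection{Quantum RL}
Cherrat, Kerenidis and Prakash \cite{cherrat} evaluate a policy with a quantum linear solver and improve it by measuring the resulting state. Q-Policy \cite{qpolicy} divides the work in a similar way. Algorithms in the generative model \cite{wang,doriguello} keep values in classical tables. We study whether the improvement step can stay inside the encoding.

\subsection{Nonlinear transformations of amplitudes}
This is the closest earlier work. Mitarai, Kitagawa and Fujii \cite{mitarai} digitize amplitudes by phase estimation. Guo, Mitarai and Fujii \cite{guo} block-encode the amplitudes as eigenvalues and apply singular value transformation. Rattew and Rebentrost \cite{rattew} remove the dimension dependence for certain functions of the raw amplitudes. When the amplitudes have size $S^{-1/2}$ and the map is nonlinear at that scale, these methods use at least order $\sqrt S$ calls. Holmes et al.\ \cite{holmes} form entrywise products from several copies of a state. We know of no earlier general method with a smaller exponent, and of no tight lower bound. For functions of \emph{matrices}, approximate degree also governs the query cost, but as a multiplicative factor \cite{montanaro}.

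\subsection{Collisions and moment matching}
Our exponents are those of finding a $k$-fold collision in a random function. Our search schedule is taken from Brassard, H{\o}yer and Tapp \cite{bht}, Hosoyamada et al.\ \cite{hosoyamada}, and Liu and Zhandry \cite{liu}. What we add is that the search can preserve the superposition over the colliding value. Our lower bound without memory restrictions adapts the recording method \cite{zhandry,hamoudi} and the induction of \cite{liu}, with polynomial degree in the role of collision multiplicity. The hard distributions come from the duality between approximation and moment matching used in statistics \cite{lepski,cai}.

\subsection{Quantum time--space tradeoffs}
The standard tradeoff arguments apply to problems with many outputs \cite{klauck,hamoudi}. Aaronson \cite{aaronson} asks whether the memory used by the collision algorithm of \cite{bht} is necessary. We prove the analogous statement for state-preparation oracles, including for a problem with a one-bit answer. Our argument uses the continuity of the input and does not settle the question for function oracles.

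\section{Background and Preliminaries}

\subsection{Reinforcement Learning}
An MDP has $S$ states, $A$ actions, transition matrices $P_a$, rewards $r(s,a)$ and discount $\gamma\in(0,1)$. We scale values by $1-\gamma$, so the optimal value satisfies
\[
v^*(s)=\max_a\bigl[(1-\gamma)r(s,a)+\gamma(P_av^*)(s)\bigr].
\]
The value $v^\pi$ of a policy satisfies the same equation with an average over $a\sim\pi(\cdot\mid s)$ in place of the maximum. For $A\ge2$, the \emph{greedy map} is $f(z)=\max_az_a$ on $[-\lambda,\lambda]^A$, where $\lambda=(2A)^{-1/2}$ fixes the units.

\subsection{Amplitude Encoding}
A table $x=(x_1,\dots,x_S)$ has rows $x_s\in\R^A$. An \emph{encoder} for $x$ is a unitary $U$ with
\[
\braket{s,a|U|0}=x_{s,a}/\sqrt S ,
\]
where $\ket0$ and the $\ket{s,a}$ are distinct, known basis states. The other matrix entries of $U$ are arbitrary. A \emph{query} is one controlled use of $U$ or $U^*$. We consider two tasks for a real function $f$ on rows.

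\begin{itemize}
\item \textbf{Update.} Implement a circuit $V$ such that the numbers $y_s=\sqrt S\braket{s|V|0}$ satisfy $\frac1S\sum_s|y_s-f(x_s)|^2\le\epsilon^2$. Here the $\ket s$ are designated basis states of the whole circuit. We say that $V$ encodes $(f(x_s))_s$ with error $\epsilon$.
\item \textbf{Readout.} Estimate $\frac1S\sum_sf(x_s)$ to within $\epsilon$, with probability at least $2/3$.
\end{itemize}
For the greedy map applied to the optimal action-value table, readout gives the optimal return from a uniform initial state.

\subsection{Quantum Subroutines}
Besides Grover iteration, we use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $W\ket0$ purifies a density matrix $\rho$, then one use each of $W$ and $W^*$ gives a unitary with $\rho$ as a block. Products and linear combinations of such blocks can be realized as blocks, divided by a known scalar \cite{gilyen}.
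\item Suppose the designated part of $V\ket0$ is $y/\Gamma$, with $\Gamma>1$ known and $\|y\|\le1-c$. Then $O((\Gamma/c)\log(\Gamma/\delta))$ uses of $V$ and $V^*$ give a circuit whose designated part is within $\delta$ of $y$ \cite{gilyen}.
\item Amplitude estimation with $n$ queries estimates a probability with error exceeding $t/n$ with probability $O(1/t)$, for all $t\ge1$ \cite{bhmt}.
\end{enumerate}

\subsection{Polynomial Approximation}
Let $\Pol_k$ be the polynomials of total degree at most $k$, with $\Pol_{-1}=\{0\}$. For $f$ on a domain $\D$, put
\[
E_k(f)=\min_{q\in\Pol_k}\max_{z\in\D}|f(z)-q(z)|.
\]
Bernstein proved that $E_k(|t|)=\Theta(1/k)$ on $[-1,1]$ (see \cite{varga}). Restricting the greedy map to the points $(\lambda t,-\lambda t,0,\dots,0)$ shows that it has $E_k\ge\lambda E_k(|t|)$.

\section{Nonlinear Updates by Coherent Collisions}

\subsection{Framework Overview}
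Suppose every row has Euclidean norm at most one. Put $z_s=(1,x_s)$, so that $1\le|z_s|^2\le2$. One query prepares
\[
\ket\phi=\frac1{\sqrt{2S}}\sum_s\ket s\ket{z_s}+\ket{\mathrm{rest}},
\]
where a flag separates the two parts. Our aim is to prepare the normalization $\ket{\psi_k}$ of
\[
\ket{\Psi_k}=\frac1{\sqrt S}\sum_s\ket s\ket{z_s}^{\otimes k}.
\]
This vector lists every monomial of degree at most $k$ in each row. Any polynomial update is a known linear image of it. The constant monomial serves as a reference for the norm and phase.

If a copy of $\ket{\psi_j}$ and a copy of $\ket\phi$ are found to have equal indices, and the index itself is not measured, they merge into $\ket{\psi_{j+1}}$. Forcing this event costs order $\sqrt S$ queries. Forcing a match with one of $n$ stored copies costs order $\sqrt{S/n}$. Algorithm~\ref{alg} repeats this through tables of decreasing size.

\begin{algorithm}[h]
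\caption{Coherent collision search}\label{alg}
\begin{algorithmic}[1]
\Require Degree $k\ge2$ and an integer $b$ with $64\le b\le S^{1/(2^k-1)}$
\State Set $n_j=b^{2^{k-j}-1}$ for $1\le j\le k$.
\State Obtain $n_1$ copies of $\ket{\psi_1}$ by preparing $\ket\phi$ and measuring its flag. Give them level $1$.
\State Measure whether their indices are all distinct. Abort if they are not.
\For{$j=1,\dots,k-1$}
\State Choose an odd integer $m\in[\frac14\sqrt{S/n_j},\frac12\sqrt{S/n_j}]$.
\While{fewer than $n_{j+1}$ registers have level $j+1$}
\State Prepare $\ket\phi$. Mark its flagged states whose index is held by a register of level $j$.
\State Apply $(m-1)/2$ Grover iterations. Measure which register matches, if any.
\State On a match, erase the duplicate index, merge the two registers, and set the level to $j+1$.
\EndWhile
\EndFor
\State \Return the register of level $k$
\end{algorithmic}
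\end{algorithm}

\subsection{Preserving the Superposition}
The Grover angle depends on the stored indices, so every trial disturbs the table. However, one index changes the angle by a relative amount of only $O(1/n_j)$, and stage $j$ has only $O(n_{j+1})$ trials. The register that is finally returned is therefore almost undisturbed.

\medskip\noindent\textbf{Complexity Summary.} Since $n_j=bn_{j+1}^2$, each stage uses $O(n_{j+1}\sqrt{S/n_j})=O(\sqrt{S/b})$ queries. The memory is $O(b^{2^{k-1}-1}\log S)$ qubits.

\section{Theoretical Analysis}

Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Bounded rows.} Rows lie in a fixed compact convex set $\D\subset\R^A$ with nonempty interior, on which $|z|\le\beta<1$. The map $f:\D\to[-\frac12,\frac12]$ is continuous, and $0<\epsilon<\frac12$.
\item \textbf{Black-box access.} The encoder acts on $O(\log S)$ qubits. An algorithm must succeed for every table in $\D^S$ and every encoder of it.
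\item \textbf{Memory.} An algorithm is a sequence of queries and input-independent unitaries on $M$ qubits. For readout, it ends with a measurement.
\end{enumerate}
Constants may depend on $\D$, $f$, $\epsilon$, $k$ and the constant in (A2), but never on $S$ or $M$. We assume $S\ge C$ and $M\ge C\log S$ for a large enough constant $C$. For $k\ge2$ define
\[
\alpha_k=\frac{2^{k-1}-1}{2^k-1},\qquad
\T_k(S,M)=\max\Bigl\{S^{\alpha_k},\ \frac{\sqrt S}{M^{1/(2^k-2)}}\Bigr\}.
\]

\subsection{Complexity of a Nonlinear Update}

\begin{theorem}[Update]\label{thm:update}
Assume (A1)--(A3) and let $k\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $\epsilon>E_k(f)$, the update can be done with $O(\T_k(S,M/\log S))$ queries.
\item If $\epsilon<E_{k-1}(f)$, it requires $\Omega(\T_k(S,M))$ queries.
\end{enumerate}
If $\epsilon>E_1(f)$, then $O(1)$ queries suffice.
\end{theorem}

Thus for $E_k(f)<\epsilon<E_{k-1}(f)$ and unrestricted memory, the complexity is $\Theta(S^{\alpha_k})$.

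\paragraph{Proof sketch.}
Part (a) applies Algorithm~\ref{alg} to a best approximating polynomial. For (b), draw the rows independently and expand the algorithm's state in orthogonal polynomials of the rows. Let $N_j$ count the rows in which the state has degree at least $j$. A correct update needs $N_k=\Omega(1)$ on average. After $T$ queries, a commutator estimate gives $N_{j+1}\lesssim T\sqrt{N_j/S}$, starting from $N_0=S$.

Memory enters through $N_1$. When $T\le c\sqrt S$, we show that each single amplitude of the state has weight at most $4^{-m}$ on terms involving $m$ rows. There are only $2^M$ amplitudes, so $N_1\lesssim M$.

\subsection{Complexity of Reading Out the Return}

\begin{theorem}[Readout]\label{thm:readout}
Assume (A1)--(A3) and let $k\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $\epsilon>E_{2k}(f)$, readout can be done with $O(\T_k(S,M/\log S))$ queries.
\item If $\epsilon<E_{2k-2}(f)$, it requires $\Omega(\T_k(S,M))$ queries.
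\end{enumerate}
If $\epsilon>E_2(f)$, then $O(1)$ queries suffice.
\end{theorem}

\paragraph{Proof sketch.}
A polynomial of degree $2k$ is a quadratic form in $z_s^{\otimes k}$, so its average can be measured on $\ket{\psi_k}$. For (b), we use two row distributions whose moments agree up to degree $2k-2$ and whose means of $f$ differ by more than $2\epsilon$. Their oracles differ only on rows of degree at least $k-1$. The bound on $N_{k-1}$ then shows that they cannot be distinguished.

\subsection{High Precision}

For very small $\epsilon$, the known method of estimating each entry is optimal.

\begin{theorem}[Precise greedy step]\label{thm:precision}
For $\epsilon\le c/\log S$ and unrestricted memory, the update for the greedy map has query complexity $\Theta(\sqrt S/\epsilon)$. The constants here do not depend on $\epsilon$.
\end{theorem}

\paragraph{Proof sketch.}
The greedy map needs degree $\Omega(1/\epsilon)$. The degree in any given row has an exponential tail beyond $O(T/\sqrt S)$.

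\subsection{End-to-End Complexity}

We now impose sparsity and spectral conditions of the kind proposed in \cite{qpolicy}.

\begin{theorem}[Evaluation versus control]\label{thm:control}
Fix $A\ge2$, $d\ge1$, $\kappa\ge1$, $\gamma$ and $\epsilon$. Suppose each $P_a$ is known, has at most $d$ nonzero entries per row, and has spectral norm at most $\kappa$. Suppose the rewards lie in $[-\lambda,\lambda]$ and are given by an encoder.
\begin{enumerate}[label=(\alph*)]
\item For a known policy $\pi$, encoding $v^\pi$ with error $\epsilon$ takes $O(1)$ queries.
\item Encoding $v^*$ with error $\epsilon$ takes $O(S^{1/2-c})$ queries, for some $c=c(A,d,\kappa,\gamma,\epsilon)>0$.
\item For some such dynamics and all $\epsilon<\lambda/2$, encoding $v^*$ requires
\[
\Omega\Bigl(S^{1/2-2^{-c'/\epsilon}}+\sqrt{S/M}\Bigr)
\]
queries, where $c'>0$ depends only on $A$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
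Up to a small error, each value depends on boundedly many rewards, and each reward affects boundedly many values. All of value iteration is then a single update on wider rows. For (c), let every action be a self-loop.

\section{Worked Example}

Take two actions, so that $\D=[-\frac12,\frac12]^2$. Since $\max(z_1,z_2)=\frac12(z_1+z_2)+\frac12|z_1-z_2|$, the greedy map has $E_k=\frac12E_k(|t|)$ for $k\ge1$. The known values \cite{varga} give
\[
E_1=\tfrac14,\quad E_2=E_3=\tfrac1{16},\quad E_4=E_5\approx0.0338,\quad E_6=E_7\approx0.0230,\quad E_8\approx0.0173.
\]
Table~\ref{tab} lists the resulting complexities.

\begin{table}[h]
\centering
\caption{Optimal query counts for the two-action greedy map. The last column applies until it reaches the update column, and holds up to a factor $\log S$ in $M$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\epsilon$ & Degree & Update & Readout & Update with $M$ qubits\\
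\midrule
0.30 & 1 & $1$ & $1$ & $1$\\
0.10 & 2 & $S^{1/3}$ & $1$ & $\sqrt S/M^{1/2}$\\
0.05 & 4 & $S^{7/15}$ & $S^{1/3}$ & $\sqrt S/M^{1/14}$\\
0.03 & 6 & $S^{31/63}$ & $S^{3/7}$ & $\sqrt S/M^{1/62}$\\
0.02 & 8 & $S^{127/255}$ & $S^{7/15}$ & $\sqrt S/M^{1/254}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Smoothing the maximum does not remove the obstruction. If $f$ is not affine and $\epsilon<E_1(f)$, Theorem~\ref{thm:update} gives both $T=\Omega(S^{1/3})$ and $T^2M=\Omega(S)$. This covers the log-sum-exp backup of regularized RL, the ReLU activation, and the entrywise product of two vectors.

With polylogarithmic memory, all these maps have the same cost $\widetilde\Theta(\sqrt S)$, so existing small-memory methods are essentially optimal. With more memory, the cost depends on the degree, and a quadratic surrogate is polynomially cheaper than an accurate maximum.

\section{Conclusion}

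Approximate degree determines both the query exponent and the memory tradeoff for nonlinear updates of a bounded amplitude-encoded table. For RL, this separates the two halves of policy iteration. Evaluation can be independent of the number of states. Improvement through the encoding alone has a polynomial cost, which Algorithm~\ref{alg} attains.

\appendix
\section*{Technical Appendix}

\section{Proofs}\label{app:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Analysis of the algorithm}

In this subsection we only assume that rows have norm at most one.

\begin{lemma}\label{lem:state}
Fix $k\ge2$ and $\delta>0$. There is a constant $b_0$ such that, for every integer $b$ with $b_0\le b\le S^{1/(2^k-1)}$, a unitary circuit with $O(\sqrt{S/b})$ queries and $O(b^{2^{k-1}-1}\log S)$ qubits leaves one register within trace distance $\delta$ of $\ket{\psi_k}$. For $k=1$, $O(1)$ queries and $O(\log S)$ qubits suffice.
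\end{lemma}

\begin{proof}
Measuring the flag of $\ket\phi$ yields $\ket{\psi_1}$ with probability at least $1/2$. This settles $k=1$. For $k\ge2$, run Algorithm~\ref{alg}, and note that $bn_1^2\le S$. Each index has probability at most $2/S$ in $\ket{\psi_1}$, so the distinctness test fails with probability at most $n_1^2/S\le1/b$.

\emph{One trial.} The stored indices act only as controls, so fix distinct values $\mathbf s=(s_1,\dots,s_{n_1})$. In stage $j$, let $J$ be the current set of registers of level $j$. Then $n_j/2\le|J|\le n_j$. Let $P_l$ project the fresh register onto flagged states with index $s_l$, and put $P=\sum_{l\in J}P_l$. The Grover angle satisfies
\[
\sin^2\theta=\|P\phi\|^2=\frac1{2S}\sum_{l\in J}|z_{s_l}|^2\in\Bigl[\frac{n_j}{4S},\frac{n_j}S\Bigr],
\]
so $m\theta\in[1/8,\pi/4]$. After the iterations, the fresh register is in the state
\begin{equation}\label{eq:trial}
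\frac{\sin m\theta}{\sin\theta}\sum_{l\in J}\frac{\ket{s_l}\ket{z_{s_l}}}{\sqrt{2S}}+\cos(m\theta)\ket\chi,
\qquad \ket\chi=\frac{(I-P)\ket\phi}{\cos\theta}.
\end{equation}
A trial thus succeeds with probability at least $\sin^2(1/8)$, whatever the history.

Allow at most $Dn_1$ initial preparations and at most $Dn_{j+1}$ trials in stage $j$, and abort otherwise. By Markov's inequality, a large constant $D$ makes the probability of exceeding any limit at most $\delta/2$.

Now change one index $s_l$, keeping the indices distinct. This changes $\sin^2\theta$ by a relative amount at most $2/n_j$. In the range above, $\log\sin m\theta$, $\log\sin\theta$ and $\log\cos m\theta$ have bounded derivatives with respect to $\log\sin^2\theta$. So the two positive coefficients in \eqref{eq:trial} change by a factor $e^{O(1/n_j)}$. The unit vector $\chi$ changes by $O(S^{-1/2})$, which is also $O(1/n_j)$.

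\emph{The output.} Fix a sequence of measurement outcomes that does not abort. Also measure and fix the indices of all registers other than the returned one, and call this set of indices $O$. The extra measurement does not affect the average state of the returned register. By \eqref{eq:trial}, the remaining state is proportional to
\[
\sum_{s\notin O}\omega(s)\ket s\ket{z_s}^{\otimes k}\otimes\ket{\chi(s)}.
\]
Here $\omega(s)>0$ is the product of the coefficients of all trials. The unit vector $\chi(s)$ is the tensor product of the failed trials and of factors independent of $s$.

Since $\sum_jDn_{j+1}/n_j=O(1/b)$, for all $s,s'\notin O$ we have
\[
\omega(s)/\omega(s')=e^{O(1/b)},\qquad\|\chi(s)-\chi(s')\|=O(1/b).
\]
The set $O$ has probability at most $2^kn_1/S=O(1/b)$ in $\ket{\psi_k}$. Hence the normalized state is within $O(b^{-1/2})$ of $\ket{\psi_k}\ket{\chi(s')}$ for any fixed $s'\notin O$. For large $b_0$, the total error including aborts is at most $\delta$.

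\emph{Resources.} The number of queries is $O(n_1+\sum_jn_{j+1}\sqrt{S/n_j})=O(\sqrt{S/b})$. There are $O(n_1)$ preparations and trials. Give each its own $O(\log S)$ qubits, including room for its outcome, and defer all measurements.
\end{proof}

\begin{lemma}\label{lem:poly}
Fix $k\ge1$ and $c,\delta>0$. Let $q_1,\dots,q_S\in\Pol_k$ be known polynomials with coefficients bounded by a constant, and suppose $|q_s(x_s)|\le1-c$. Then $(q_s(x_s))_s$ can be encoded with error $\delta$ within the resource bounds of Lemma~\ref{lem:state}.
\end{lemma}

\begin{proof}
There is a known linear map $L$ of bounded norm, block diagonal in $s$, with $L\Psi_k=S^{-1/2}\sum_sq_s(x_s)\ket s$. Let $\rho=\ket{\psi_k}\!\bra{\psi_k}$. Let $u$ be the known unit vector obtained by setting $x=0$ in $\Psi_k$. Then $\braket{u|\Psi_k}=1$, so
\begin{equation}\label{eq:norm}
\braket{u|\rho|u}=\|\Psi_k\|^{-2}\ge2^{-k},\qquad\rho u=\braket{u|\rho|u}\Psi_k .
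\end{equation}
Consequently,
\[
L\Psi_k=\sum_{i\ge0}\bigl(1-\braket{u|\rho|u}\bigr)^iL\rho u .
\]
Truncate this series after a constant number of terms. Replace $\rho$ by the state from Lemma~\ref{lem:state}, prepared with a sufficiently small constant error. The resulting vector $y$ is within $\min(\delta,c)/2$ of $L\Psi_k$, so $\|y\|\le1-c/2$. By (F1), a constant number of uses of that circuit produce $y/\Gamma$ for a known constant $\Gamma$. By (F2), a constant number of repetitions remove $\Gamma$ with further error $\delta/2$.
\end{proof}

\subsection{Hard distributions and the hard encoder}

Call a probability measure on $\D$ \emph{regular} if its density is bounded above and below by positive constants.

\begin{lemma}\label{lem:dual}
Let $n\ge0$ and $\epsilon<E_n(f)$.
\begin{enumerate}[label=(\roman*)]
\item Some regular $\mu$ has $\operatorname{dist}_{L^2(\mu)}(f,\Pol_n)>\epsilon$.
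\item Some regular $\mu,\nu$ agree on $\Pol_n$ and have $\E_\mu f-\E_\nu f>2\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By $L^1$--$L^\infty$ duality, $E_n(f)$ is the supremum of $\int fg$ over functions $g$ with $\int|g|=1$ that are orthogonal to $\Pol_n$. Choose such a $g$ with $\int fg>\epsilon$. We may take $g$ bounded: truncate it at a large height, subtract the small $L^2$ projection of the truncation onto $\Pol_n$, and renormalize.

Let $g_0$ be the uniform density on $\D$, and choose $\eta>0$ with $(1-\eta)\int fg>\epsilon$. For (i), use the density $(1-\eta)|g|+\eta g_0$. For every $q\in\Pol_n$,
\[
\|f-q\|_{L^2(\mu)}\ge(1-\eta)\int|f-q||g|\ge(1-\eta)\int fg.
\]
For (ii), use the densities $2(1-\eta)g_\pm+\eta g_0$, where $g_\pm$ are the positive and negative parts of $g$.
\end{proof}

\paragraph{The encoder.}
Write $i=(s,a)$. Let $B_i$ be $\ket0\!\bra i$ on the query register, tensored with $\ket1\!\bra1$ on the control qubit and the identity elsewhere. The contractions $B_i^*$ have mutually orthogonal ranges, and $\sum_iB_i^*B_i\preceq I$. Put
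\[
G=\frac1{\sqrt S}\sum_ix_i(B_i^*-B_i),\qquad\varphi(t)=t+\sqrt{1+t^2}.
\]
The operator $G$ is skew-adjoint with norm at most $\beta$. Since $\varphi(t)\varphi(-t)=1$, the operator $\varphi(G)$ is unitary with inverse $\varphi(-G)$. It is the identity when the control is off. When the control is on, it maps $\ket0$ to $v+\sqrt{1-\|v\|^2}\ket0$, where $v=S^{-1/2}\sum_ix_i\ket i$. So it is a controlled encoder, and we answer all queries with $\varphi(\pm G)$. The Taylor coefficients of $\varphi$ have absolute value at most one.

\paragraph{Counting degrees.}
Fix a regular $\mu$ and draw the rows independently from it. As a function of $x$, the state of an algorithm is a vector in
\[
\mathcal H=L^2(\mu)^{\otimes S}\otimes\mathbb C^{2^M}.
\]
Let $\Pi_j$ be the projection in $L^2(\mu)$ onto the orthogonal complement of $\Pol_{j-1}$. A superscript $(s)$ denotes action on row $s$. Define
\[
N_j=\sum_s\Pi_j^{(s)},\qquad\text{so that }N_0=S\cdot I.
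\]
For operators $Y=(Y_1,\dots,Y_A)$ on $L^2(\mu)$, write
\[
\mathcal G(Y)=\frac1{\sqrt S}\sum_{s,a}Y_a^{(s)}\otimes(B_{s,a}^*-B_{s,a}).
\]
Then $G=\mathcal G(X)$, where $X_a$ is multiplication by the $a$th coordinate.

An \emph{oracle factor} is one of the contractions $\varphi(G)$, $\varphi(-G)$ and $G/\beta$. Let $\mathcal R_t\subset\mathcal H$ consist of the vectors obtained from the constant initial state by input-independent unitaries and at most $t$ oracle factors. Put
\[
w_j(t)=\sup_{\psi\in\mathcal R_t}\langle\psi,N_j\psi\rangle .
\]

\subsection{Growth of the degree}

\begin{lemma}\label{lem:site}
Suppose each $Y_a$ is self-adjoint or skew-adjoint, has norm at most $2$, and vanishes on $\Pol_{j-1}$. Then, for all $\psi\in\mathcal H$,
\[
\|\mathcal G(Y)\psi\|\le4\sqrt{A/S}\,\langle\psi,N_j\psi\rangle^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $Y_a=\Pi_jY_a\Pi_j$. So $\mathcal G(Y)$ preserves each joint eigenspace of the commuting projections $\Pi_j^{(s)}$. On an eigenspace where $n$ of them equal one, only those $n$ rows contribute. There, $\sum Y_a^{(s)}\otimes B_{s,a}^*$ has norm at most $2\sqrt{An}$, because its terms have orthogonal ranges. The sum with $B_{s,a}$ is the adjoint of an operator of the same form, so it obeys the same bound. Add the squared norms over the eigenspaces.
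\end{proof}

\begin{lemma}\label{lem:growth}
For $j\ge0$ and $\psi\in\mathcal R_t$,
\[
\|N_{j+1}\psi\|\le\frac{Ct}{\sqrt S}\sum_{l\ge0}\beta^l\sqrt{w_j(t+l)}.
\]
The right side also bounds $w_{j+1}(t)$. In particular, $\|N_1\psi\|\le Ct$ and $w_1(t)\le Ct$.
\end{lemma}

\begin{proof}
We have $[N_{j+1},G]=\mathcal G(Y)$ with $Y_a=[\Pi_{j+1},X_a]$. This operator is skew-adjoint and has norm at most $2$. It vanishes on $\Pol_{j-1}$ because $X_a\Pol_{j-1}\subset\Pol_j$. Also,
\[
[N_{j+1},G^n]=\sum_{l<n}G^{n-1-l}\mathcal G(Y)G^l.
\]
Sum the power series and apply Lemma~\ref{lem:site}. For any oracle factor $O$ and any $\psi'\in\mathcal R_t$, this gives
\[
\|[N_{j+1},O]\psi'\|\le C\sum_l\beta^l\|\mathcal G(Y)(G/\beta)^l\psi'\|
\le\frac C{\sqrt S}\sum_l\beta^l\sqrt{w_j(t+l)}.
\]
The operator $N_{j+1}$ annihilates the initial state and commutes with input-independent unitaries. Commuting it through at most $t$ oracle factors proves the bound. The remaining claims follow from $\|\psi\|\le1$ and $w_0\le S$.
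\end{proof}

\subsection{Memory limits the number of rows involved}

\begin{lemma}\label{lem:memory}
There is a constant $c_0>0$ such that $w_1(t)\le M+C$ whenever $1\le t\le c_0\sqrt S$.
\end{lemma}

\begin{proof}
Fix $\psi\in\mathcal R_t$ and a basis vector $e$ of $\mathbb C^{2^M}$. In the product that defines $\braket{e|\psi(x)}$, replace $G$ by
\[
G(x,y)=\frac1{\sqrt S}\sum_i(x_iB_i^*-y_iB_i),
\]
and call the result $F(x,y)$. It is analytic near every point $(x,x)$ with $x\in\D^S$. Its restriction $F_0(x)=F(x,x)$ is the amplitude $\braket{e|\psi(x)}$.

Let $\nabla_s^+$ and $\nabla_s^-$ be the gradients in $x_s$ and $y_s$. For a set $J$ of rows, let $\nabla_J^\pm=\bigotimes_{s\in J}\nabla_s^\pm$ and $F_J^\pm(x)=(\nabla_J^\pm F)(x,x)$. This is a tensor with $A^{|J|}$ entries, and $|\cdot|$ denotes its Euclidean norm.

\medskip\noindent\textbf{1. Derivatives of one type are small.} We claim that for $1\le j\le t^2$ and every $x\in\D^S$,
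\begin{equation}\label{eq:onesided}
\sum_{|J|=j}|F_J^\pm(x)|^2\le(Ct/\sqrt S)^{2j}.
\end{equation}
Write $G(x,x+\xi)=G+H$ with $H=-S^{-1/2}\sum_i\xi_iB_i$, and expand each oracle factor in $H$. Its term of order zero is a contraction, and $G$ is $\beta$ times a contraction. So the part of $F(x,x+\xi)$ of degree $j$ in $\xi$ is a linear combination of expressions
\[
\bra eZ_jHZ_{j-1}\cdots Z_1HZ_0\ket0,
\]
where the $Z_l$ are contractions independent of $\xi$. The absolute values of the coefficients sum to at most the coefficient of $u^j$ in $(1+\zeta(u))^t$, where
\[
\zeta(u)=u/\beta+\sum_{n\ge1}\bigl((\beta+u)^n-\beta^n\bigr).
\]
This series has nonnegative coefficients, and $\zeta(u)\le Cu$ for $0\le u\le u_0=(1-\beta)/2$. Evaluating at $u=u_0\sqrt j/t$ bounds the coefficient by $u^{-j}e^{Ctu}\le(Ct/\sqrt j)^j$.

Since $\sum_iB_i^*B_i\preceq I$, each expression satisfies
\[
\sum_{i_1,\dots,i_j}\bigl|\bra eZ_jB_{i_j}\cdots Z_1B_{i_1}Z_0\ket0\bigr|^2\le1.
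\]
The part of degree $j$ is therefore $\sum\Theta_{i_1\dots i_j}\xi_{i_1}\cdots\xi_{i_j}$ for a tensor with $|\Theta|\le(Ct/\sqrt{jS})^j$. Symmetrizing $\Theta$ does not increase its norm. The derivative tensor is then $j!\,\Theta$, and each set of $j$ distinct indices appears in it $j!$ times. So the left side of \eqref{eq:onesided} is at most $j!\,|\Theta|^2\le(Ct/\sqrt S)^{2j}$.

This proves the claim for $F_J^-$. For $F_J^+$ the inserted operators are $B_i^*$, and the same argument applies after taking the adjoint of each expression.

\medskip\noindent\textbf{2. Eliminating mixed derivatives.} Let $D_s=\nabla_s^++\nabla_s^-$. Applying $D_s$ and then restricting to the diagonal is the same as restricting first and applying the ordinary gradient $\nabla_s$.

For a set $I$ of $m$ rows, expand $\bigotimes_{s\in I}D_s$ into $2^m$ terms. In each term, one sign occurs at least $m/2$ times. Rewrite every factor of the other sign using $\nabla_s^\mp=D_s-\nabla_s^\pm$. It follows that $\nabla_IF_0$ is a signed sum of at most $4^m$ terms of the form
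\begin{equation}\label{eq:terms}
\nabla_{I\setminus J}F_J^\pm,\qquad J\subset I,\quad|J|\ge m/2.
\end{equation}

\medskip\noindent\textbf{3. Integrating.} The Poincar\'e inequality $\operatorname{Var}_\mu g\le C\,\E_\mu|\nabla g|^2$ holds for the uniform measure on a convex body, and hence for every regular $\mu$. So $\nabla g\mapsto g-\E_\mu g$ extends to a bounded operator $\Lambda:L^2(\mu;\mathbb C^A)\to L^2(\mu)$, taken to be zero on the orthogonal complement of the gradients.

Let $\E_s$ average over row $s$, and put $\Delta_s=1-\E_s=\Pi_1^{(s)}$. A set as a subscript denotes the product over that set. Then $\Lambda_I\nabla_I=\Delta_I$ on smooth functions. The component of $F_0$ that involves exactly the rows in $I$ is $F_0^{=I}=\E_{I^c}\Delta_IF_0$.

Apply $\E_{I^c}\Lambda_I$ to the identity from Step 2. The left side becomes $F_0^{=I}$, and the term \eqref{eq:terms} becomes $\Lambda_J\E_{I^c}\Delta_{I\setminus J}F_J^\pm$. By Cauchy--Schwarz,
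\[
\|F_0^{=I}\|^2\le C^m\sum_\pm\ \sum_{J\subset I,\ |J|\ge m/2}\|\E_{I^c}\Delta_{I\setminus J}F_J^\pm\|^2.
\]
For fixed $J$, the operators $\E_{I^c}\Delta_{I\setminus J}$ with $I\supset J$ are mutually orthogonal projections. Sum over $I$ and use \eqref{eq:onesided}. For $1\le m\le t^2$ and small enough $c_0$,
\[
\sum_{|I|=m}\|F_0^{=I}\|^2\le2C^m\sum_{m/2\le j\le m}(Cc_0)^{2j}\le4^{-m}.
\]

\medskip\noindent\textbf{4. Summing over amplitudes.} Let $p_m$ be the squared norm of the component of $\psi$ in the eigenspace $N_1=m$. There are $2^M$ choices of $e$, so $p_m\le2^M4^{-m}$ for $1\le m\le t^2$. For the remaining terms, Lemma~\ref{lem:growth} gives $\sum_{m>t^2}mp_m\le\|N_1\psi\|^2/t^2\le C$. Therefore
\[
\langle\psi,N_1\psi\rangle=\sum_mmp_m\le M+\sum_{m>M}m2^{-m}+C\le M+C'.\qedhere
\]
\end{proof}

For $T\ge1$, define $\tau=T/\sqrt S$ and $\bar w_j=\sup_{l\ge0}w_j(T+l)/(1+l)^2$.

\begin{lemma}\label{lem:master}
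Let $k\ge2$ and let $\delta>0$ be sufficiently small. If $1\le T\le\delta\,\T_k(S,M)$, then
\[
\tau\sqrt{\bar w_{k-1}}\le C\delta\qquad\text{and}\qquad w_k(T)\le C\delta,
\]
where $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:growth} with $t=T+l$. Since $T+l\le T(1+l)$ and $1+l+l'\le(1+l)(1+l')$, we obtain
\begin{equation}\label{eq:rec}
\bar w_{j+1}\le C\tau\sqrt{\bar w_j}.
\end{equation}
In particular, $\bar w_1\le CT$.

We also have $\bar w_1\le CM$. Indeed, we may assume $\tau\le\delta\le c_0/2$. For $l\le T$, Lemma~\ref{lem:memory} gives $w_1(T+l)\le M+C$. For $l>T$, Lemma~\ref{lem:growth} gives $w_1(T+l)\le Cl$.

Put $b=\min\{S^{1/(2^k-1)},M^{1/(2^{k-1}-1)}\}$, so that $\T_k(S,M)=\sqrt{S/b}$ and $\tau\le\delta b^{-1/2}$. If the first term is the minimum, then $T\le S^{\alpha_k}=b^{2^{k-1}-1}$. Otherwise $M=b^{2^{k-1}-1}$. In both cases $\bar w_1\le Cb^{2^{k-1}-1}$.

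Induction with \eqref{eq:rec} gives $\bar w_j\le Cb^{2^{k-j}-1}$ for $1\le j\le k-1$. Hence $\bar w_{k-1}\le Cb$, which is the first claim. One more use of \eqref{eq:rec} gives the second.
\end{proof}

In the lower bounds below we may assume $T\ge1$, by adding a query whose control is off.

\subsection*{Proof of Theorem~\ref{thm:update}}

\begin{proof}
(a) Let $q\in\Pol_k$ be a best approximation to $f$. Then $|q|\le\frac12+\epsilon<1$ on $\D$. Apply Lemma~\ref{lem:poly} with $\delta=\epsilon-E_k(f)$ and
\begin{equation}\label{eq:b}
b=\Bigl\lfloor\min\bigl\{S^{1/(2^k-1)},\ (cM/\log S)^{1/(2^{k-1}-1)}\bigr\}\Bigr\rfloor .
\end{equation}
For small $c$, the circuit fits in $M$ qubits. The standing assumptions on $S$ and $M$ ensure $b\ge b_0$. The number of queries is $O(\sqrt{S/b})=O(\T_k(S,M/\log S))$. The case $\epsilon>E_1(f)$ follows from the same lemma with $k=1$.

(b) By Lemma~\ref{lem:dual}(i), choose a regular $\mu$ with $\|\Pi_kf\|>\epsilon$. Let $\psi\in\mathcal R_T$ be the final state of a correct circuit, and let $\psi_s(x)=\braket{s|\psi(x)}$. Averaging the guarantee over $x$ gives
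\[
\sum_s\|\psi_s-f(x_s)/\sqrt S\|^2\le\epsilon^2.
\]
Apply $\Pi_k^{(s)}$ to the $s$th term and use the triangle inequality:
\begin{equation}\label{eq:needed}
\|\Pi_kf\|\le\epsilon+\Bigl(\sum_s\|\Pi_k^{(s)}\psi_s\|^2\Bigr)^{1/2}\le\epsilon+\langle\psi,N_k\psi\rangle^{1/2}.
\end{equation}
So $w_k(T)$ is at least a positive constant. Lemma~\ref{lem:master} now gives $T=\Omega(\T_k(S,M))$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:readout}}

\begin{proof}
(a) Write a best approximation $q\in\Pol_{2k}$ as $q(x_s)=\langle z_s^{\otimes k},Hz_s^{\otimes k}\rangle$, with $H$ a fixed symmetric matrix. By \eqref{eq:norm},
\[
\frac1S\sum_sq(x_s)=\frac{\operatorname{tr}(\rho\,(I\otimes H))}{\braket{u|\rho|u}},
\]
and the denominator is at least $2^{-k}$. A constant number of runs of Lemma~\ref{lem:state}, with $b$ as in \eqref{eq:b}, estimate this ratio to within $\epsilon-E_{2k}(f)$. The same argument with $k=1$ handles $\epsilon>E_2(f)$.

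(b) Take $\mu,\nu$ from Lemma~\ref{lem:dual}(ii) with $n=2k-2$. The average $\frac1S\sum_sf(x_s)$ concentrates under both $\mu^S$ and $\nu^S$. Compare the output of a correct algorithm with $\frac12(\E_\mu f+\E_\nu f)$. For large $S$, this gives a test whose acceptance probabilities under the two distributions differ by at least $1/4$.

The inner products of $L^2(\mu)$ and $L^2(\nu)$ agree on $\Pol_{k-1}$. Both orthogonal complements are separable and infinite-dimensional. So there is a unitary $W:L^2(\mu)\to L^2(\nu)$ that fixes every element of $\Pol_{k-1}$. Let $X_a'$ be multiplication by the $a$th coordinate on $L^2(\nu)$, transported to $L^2(\mu)$ by $W$. Put $G'=\mathcal G(X')$, which is skew-adjoint with norm at most $\beta$. Running the circuit in $\mathcal H$ with $G'$ in place of $G$, from the same initial vector, reproduces its output distribution under $\nu^S$.

For $q\in\Pol_{k-2}$, both $q$ and $X_aq$ lie in $\Pol_{k-1}$, so $X_a'q=X_aq$. Hence Lemma~\ref{lem:site} applies to $G-G'=\mathcal G(X-X')$ with $j=k-1$. Moreover,
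\[
G^n-G'^n=\sum_{l<n}G'^{\,n-1-l}(G-G')G^l .
\]
Replace the queries one at a time, always using $G$ for the earlier ones. The two final vectors then satisfy
\[
\|\psi-\psi'\|\le\frac{CT}{\sqrt S}\sum_l\beta^l\sqrt{w_{k-1}(T+l)}\le C\tau\sqrt{\bar w_{k-1}}.
\]
The left side is at least $1/4$. Lemma~\ref{lem:master} gives $T=\Omega(\T_k(S,M))$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:precision}}

\begin{proof}
\emph{Upper bound.} This is the method of \cite{mitarai}. Given $(s,a)$, a Hadamard test accepts with probability $(1+x_{s,a}/\sqrt S)/2$. By (F3), the median of three runs of amplitude estimation with $n$ queries has expected error $O(1/n)$. So $O(\sqrt S/\epsilon)$ queries give an estimate $\hat f_s\in[-\frac12,\frac12]$ with $\E|\hat f_s-f(x_s)|\le\epsilon$.

Run this estimator coherently on the uniform superposition over $s$. Rotate an ancilla so that its $\ket0$ amplitude is $\hat f_s$, and then invert the estimator. The amplitude of $s$ with all work qubits zero is exactly $\E\hat f_s/\sqrt S$.

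\emph{Lower bound.} By Bernstein's theorem, $E_{k-1}(f)>2\epsilon$ for $k=\lfloor c_1/\epsilon\rfloor$ and a small constant $c_1$. Choose a regular $\mu$ with $\|\Pi_kf\|>2\epsilon$. On a single row $s$, define
\[
W=\sum_{j<k}2^j(\Pi_j-\Pi_{j+1})+2^k\Pi_k .
\]
Each $X_a$ is block tridiagonal with respect to these $k+1$ subspaces. Its three block diagonals have norm at most one, and conjugation by $W$ multiplies them by $2$, $1$ and $1/2$. Hence $\|WGW^{-1}-G\|\le C/\sqrt S$, with $C$ independent of $\mu$ and $k$.

For large $S$, the power series of $\varphi$ then gives $\|W\varphi(\pm G)W^{-1}\|\le1+C/\sqrt S$. The operator $W$ fixes the initial state and commutes with input-independent unitaries. So the final state satisfies $\|\Pi_k^{(s)}\psi\|\le2^{-k}e^{C\tau}$.

Summing over $s$ and using \eqref{eq:needed}, we get $\epsilon\le\sqrt S\,2^{-k}e^{C\tau}$. If $\epsilon\le c/\log S$ with $c$ small, then
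\[
C\tau\ge k\ln2-\ln(\sqrt S/\epsilon)\ge k/2.
\]
Thus $T=\Omega(\sqrt S/\epsilon)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:control}}

\begin{proof}
(a, b) Delete all transition probabilities smaller than $\eta$, and run $H$ steps of the relevant Bellman iteration from zero. The result differs from $v^\pi$ or $v^*$ by at most $\lambda(\gamma^H+d\eta/(1-\gamma))$ in each entry. Choose constants $H$ and $\eta$ that make this at most $\epsilon/3$.

Every column of $P_a$ has Euclidean norm at most $\kappa$, so at most $\kappa^2/\eta^2$ of its entries survive. Hence there is a constant $n$ such that the result at $s$ is a known function $f_s$ of at most $n$ rewards, and each reward is used by at most $n$ states. Each $f_s$ is bounded by $\lambda$ and is $1$-Lipschitz in the maximum norm. In case (a) it is linear.

List the rewards used by $s$ in a row of length $n$, pad with zeros, and divide by $n$. The new table has rows of norm less than one. It is the image of $r$ under a known linear contraction, so one query followed by a unitary dilation encodes it.

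For (a), apply Lemma~\ref{lem:poly} with $k=1$. For (b), approximate each $f_s$ to within $\epsilon/3$ by its multivariate Bernstein polynomial. These polynomials are bounded by $\lambda$, and they have a common constant degree $k\ge2$ and bounded coefficients. Lemma~\ref{lem:poly} with $\delta=\epsilon/3$ uses $O(S^{\alpha_k})$ queries, and $\alpha_k<1/2$.

(c) Take $P_a=I$ for all $a$. Then $v^*(s)=\max_ar(s,a)$, so the task is the update for the greedy map. Since $E_1\ge\lambda/2>\epsilon$, Theorem~\ref{thm:update}(b) with $k=2$ gives $\Omega(\sqrt{S/M})$. By Bernstein's theorem, it also applies with some $k\ge\max\{2,c'/\epsilon\}$. Finally, $\alpha_k\ge\frac12-2^{-k}$.
\end{proof}

\section{Assumption Justification and Discussion}

\paragraph{(A1) Bounded rows.} Bounded rewards give bounded values, and the particular bounds are a choice of units. Convexity of $\D$ supplies the Poincar\'e inequality in Lemma~\ref{lem:memory}. The algorithm does not need it.

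\paragraph{(A2) Black-box access.} This is the interface through which one stage of an amplitude-encoded computation passes its output to the next. The hard encoder has no garbage register: it prepares the table exactly, with one extra amplitude for normalization. Assumption (A3) of \cite{qpolicy} is stronger, since it keeps the table in an addressable data structure. That permits entrywise access, but requires storing and rewriting the full table.

\paragraph{(A3) Memory.} An encoder must be unitary in order to be controlled and inverted, so it is natural to count all of its qubits. The bounds with unrestricted memory also cover intermediate measurements, which can be deferred. The readout tradeoff extends by averaging to random mixtures of circuits.

\section{Limitations and Extensions}

\paragraph{Limitations.} Theorems~\ref{thm:update} and~\ref{thm:readout} treat $f$, $A$ and $\epsilon$ as fixed, and they leave open the threshold accuracies $\epsilon=E_k(f)$. Each Grover iteration compares an index with many stored registers, so the saving is in calls to the encoder and need not reduce the total gate count. The memory lower bound does not cover algorithms that reset and reuse qubits.

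\paragraph{Extensions.} Two natural questions remain. One is the optimal dependence of the greedy step on the number of actions. The other is whether resetting qubits can improve the readout tradeoff.

\end{document}
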